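# The Order of the Lenses: Root-First Feature Emergence in Gated Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gated networks trained on data labelled by an oblique decision tree are observed to acquire parent splits before child splits. The existing theorem on this effect, the hierarchy-seeking lens theorem, gives the sign of one Hessian entry. It does not compare levels of the tree, and its hypothesis fails on the plateau that training reaches. We replace it by an exact block decomposition of the Hessian over every unlearned subtree, valid for any smooth network with a linear first layer. The coupling that drives a node shrinks by exactly $\sqrt2$ per level. For the single-path Deep Linearly Gated Network, we prove that the plateau is a strict saddle and that gradient flow from small random initialization separates all levels by powers of the initialization scale. Under an explicit bound on the output scale, the root acquires weight of order one while all deeper routing directions remain negligible. For general architectures, we prove that no child precedes its parent at any stage of saddle-to-saddle training.

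## 1 Introduction

End-to-end training tends to discover the coarse structure of a hierarchical target before the fine structure. Several lines of work bear on why.

1. *Layers reweight the data for one another.* Banerjee et al. (2025) studied Deep Linearly Gated Networks (DLGNs) on oblique decision tree (ODT) data. Anonymous (2026), cited below as [LL], is our starting point and the closest work. Its Theorem 3.1 shows that moving one gate along a leaf direction pushes another along an ancestor direction. Its Theorem 3.2 finds a competing effect in irrelevant directions. Neither compares growth rates, and the order of emergence is established there only experimentally.
2. *Low-degree components come first* (Abbe et al., 2023; Bietti et al., 2023). This criterion does not order an ODT, because every non-leaf direction first correlates with the label at degree two.
3. *Training leaves saddles along the fastest modes* (Li et al., 2021; Zhang et al., 2026). Saxe et al. (2019) used tree wavelets to derive coarse-to-fine learning in linear networks. Rawal & DeWeese (2026) treat deep nonlinear networks up to the first escape, which follows the linear part of the target.

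We connect the first and third accounts by finding the fastest modes at saddles away from the origin, where the network is nonlinear. Reducing a Hessian by symmetry is an established method (Arjevani & Field, 2020), as is separating the common and differential motions of identical units (Saad & Solla, 1995; Fukumizu & Amari, 2000). The decomposition for ODT labels and its consequences are, to our knowledge, new.

### 1.1 Contributions

Theorem 3.1 gives the block structure of the Hessian over a whole subtree, and shows that irrelevant directions never outgrow the hierarchy. Corollary 3.2 recovers the main theorem of [LL] under weaker hypotheses. Theorem 3.3, our main result, proves root-first emergence for unmodified gradient flow from random initialization, with no unverified spectral assumption. Theorem 4.1 extends the ordering to later saddles and to wide networks.

## 2 Tree Data and Gated Architectures

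### 2.1 The data setting

We use the data model of [LL]. The input $x$ is uniform on the unit sphere of $\mathbb R^d$. A complete binary tree has levels $0,\dots,D-1$, with $D\ge2$ and root $0$. Its nodes carry orthonormal vectors $u_i$. Nodes at level $D-1$ are *leaves*, and the others are *routing nodes*. At a routing node $i$, the input goes left if $u_i\cdot x<0$ and right otherwise. At the leaf $j$ that it reaches, it gets the label $y=-\operatorname{sign}(u_j\cdot x)$.

Let routing node $i$ have $n_i$ leaves below it. For a leaf $j$, put $s_{ij}=+1$ if $j$ is in the left subtree of $i$, $s_{ij}=-1$ if it is in the right subtree, and $s_{ij}=0$ otherwise. Define the Haar vector and the mean vector
$$h_i=n_i^{-1/2}\sum_j s_{ij}u_j,\qquad v_i=-n_i^{-1/2}\sum_j|s_{ij}|u_j .$$
Let $K_r$ be the span of all $u_i,h_i$ with $i$ a routing node in the subtree of $r$, including $r$ itself. Let $K_\perp$ be the space of *irrelevant* directions, orthogonal to every node vector. With $v=v_0$,
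$$\mathbb R^d=\mathbb Rv\oplus K_0\oplus K_\perp .$$

### 2.2 The architecture setting

A *network* is a map $\hat y=F(Wx;\vartheta)$, where $F$ is smooth and $W\in\mathbb R^{H\times d}$ has rows $w_k$. This includes multilayer networks with smooth activations. It also includes the DLGN
$$\hat y=\sum_{\pi\in[M]^L}a_\pi\prod_{\ell=1}^L\phi(w_{\pi_\ell,\ell}\cdot x),\qquad \phi(s)=\frac1{1+e^{-\beta s}},\quad\beta>0 .$$
The *single-path* DLGN is $\hat y=a\prod_{\ell}\phi(w_\ell\cdot x)$, with $a>0$ held fixed as in [LL, §3.3].

The parameters $\Theta=(W,\vartheta)$ follow gradient flow on $\mathcal L=\mathbb E\log(1+e^{-y\hat y})$. In Theorems 3.1 and 4.1 one may add a penalty $\sum_k\varrho_k|w_k|^2$ with $\varrho_k\ge0$, and a smooth nonnegative penalty on $\vartheta$. We write $\mathcal M=-\nabla^2\mathcal L$, so that eigenvalues of $\mathcal M$ are growth rates.

## 3 Learning Dynamics of the Single-Path DLGN

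### 3.1 Exact second-order analysis

Call $\Theta$ *blind to* $r$ if $WK_r=0$. The network may then use $v_r$ and the rest of the tree in any way. The *block* of a routing node $i$ is $\mathbb R^H\otimes\operatorname{span}(u_i,h_i)$.

**Theorem 3.1 (Exact lens).** *For any network, let $\Theta$ be blind to a routing node $r$, and put $\nu=n_r-1$.*

*(a) The gradient has no component in $\mathbb R^H\otimes K_r$. Thus gradient flow preserves blindness.*

*(b) If a routing node $i$ lies $k\ge0$ levels below $r$, then $\mathcal M$ preserves its block and acts there as*
$$\begin{pmatrix}A_r&2^{-k/2}C_r\\2^{-k/2}C_r&B_r\end{pmatrix}.\tag{1}$$
*The symmetric matrices $A_r,B_r,C_r$ do not depend on $i$, and*
$$C_r=\frac1{2\sqrt\nu}\,\mathbb E\Big[\mathbf 1\{x\text{ reaches }r,\ \sqrt\nu|h_r\cdot x|>|v_r\cdot x|\}\,|u_r\cdot x|\,|h_r\cdot x|\,\nabla^2F(Wx)\Big].\tag{2}$$
*If $g\in K_\perp$ and $Wg=0$, then $\mathcal M$ preserves $\mathbb R^H\otimes g$ and acts there as $A_r$.*

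*(c) The top eigenvalue $\lambda(i)$ of (1) is nonincreasing in $k$, and is at least $\max\{\lambda_{\max}(A_r),\lambda_{\max}(B_r)\}$. Both comparisons are strict unless $C_r$ annihilates an eigenvector of $A_r$ or $B_r$ with eigenvalue $\lambda(i)$.*

Here $\nabla^2F$ is the Hessian in the argument $Wx$. The two effects of [LL] appear in one matrix: $C_r$ is the hierarchy-seeking lens, and $A_r$ contains the self-opposing lens. Part (c) decides their competition. The mode of an unlearned routing node grows at least as fast as any unused irrelevant direction.

**Corollary 3.2 (Hierarchy-seeking lens).** *Consider the single-path DLGN with any $a>0$. Let $k\ne\ell$, and let $i$ be an ancestor of a leaf $j$. Then*
$$\langle e_k\otimes s_{ij}u_i,\ \mathcal M(e_\ell\otimes u_j)\rangle>0$$
*if either $Wu_j=0$ or $W$ is blind to $i$.*

Theorem 3.1 of [LL] is the case $a<1$, $Wu_j=Wu_i=0$. Its swapped form follows by exchanging $k$ and $\ell$. The second alternative covers the plateau $W^*$ below, where $W^*u_j\ne0$ for every leaf.

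### 3.2 Trajectories from random initialization

Let $\bar W(t)$ be the flow started at $0$, and $W(t)$ the flow started at $\epsilon Z$. Let $\Pi_\perp$ be the projection onto $K_\perp$.

**Theorem 3.3 (Root first).** *Consider the single-path DLGN with $D\ge2$, $L\ge2$ and $d\ge\max\{2^D,16\}$. Let $0<a\le1$; if $D\ge6$, any $a>0$ is allowed.*

*(a) The flow $\bar W(t)$ converges to a strict saddle $W^*$ whose rows all equal $cv$, with $c>0$. At $W^*$, let $\Lambda$, $\lambda_p$ and $\lambda_\perp$ be the top eigenvalues of $\mathcal M$ on the whole space, on a block of level $p$, and on $\mathbb R^L\otimes K_\perp$. Then*
$$\Lambda\ge\lambda_0>\lambda_1>\dots>\lambda_{D-2}>\lambda_\perp,\qquad\lambda_0>0 .$$

*(b) For every sufficiently small $\delta>0$ and almost every $Z$, the following holds as $\epsilon\to0$. The first time $T$ at which $|W-\bar W|=\delta$ satisfies $T=(1+o(1))\Lambda^{-1}\log(1/\epsilon)$. For every $s\in(0,1]$ and every routing node $i$ of level $p$,*
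$$|W(sT)u_i|=\epsilon^{\,1-s\lambda_p/\Lambda+o(1)},\qquad |W(sT)\Pi_\perp|=\epsilon^{\,1-s\lambda_\perp/\Lambda+o(1)} .$$

*(c) If $a\le\min\{1,2^{2-D/2}\}$, then $\Lambda=\lambda_0$ and $\liminf_{\epsilon\to0}|W(T)u_0|>0$. The weights on all other routing directions and on $K_\perp$ tend to zero uniformly on $[0,T]$.*

Parts (a) and (b) cover the full range of $a$ in [LL]. Every node outweighs every deeper routing node by a power of $1/\epsilon$. Part (c) covers the configuration $D=L=4$, $a=1$ of [LL, §3.3], where a hand-designed perturbation was used to produce root-first motion. Almost every small initialization produces it.

Outside the range of (c), the only mode that can be faster than the root lies in $\mathbb R^L\otimes v$. It changes the lengths of the gates and introduces no new direction.

The main difficulty is proving $\lambda_0>0$. The root can become unstable either because the layers split apart or because they turn together. For deep trees we show that stability of the second motion forces instability of the first.

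## 4 Learning Dynamics of Multi-Path DLGNs and Other Networks

For later stages we use the saddle-to-saddle idealization, as in the greedy dynamics of Li et al. (2021). Stage $0$ is the flow from $W=0$ and any $\vartheta$. Suppose a stage converges to a point $\Theta^*$ with $\Lambda=\lambda_{\max}(\mathcal M)>0$. Draw a fresh standard Gaussian $Z$, and let the next stage be
$$\Gamma(t)=\lim_{\epsilon\to0}\Phi_{t+\Lambda^{-1}\log(1/\epsilon)}(\Theta^*+\epsilon Z),\qquad t\in\mathbb R,\tag{3}$$
where $\Phi$ is the gradient flow. Lemma A.3 shows that the limit exists. If a stage does not converge to such a point, it is the last.

A routing node $i$ *enters* in the first stage during which $(Wu_i,Wh_i)$ is not identically zero.

**Theorem 4.1 (Parents before children).** *For any network, the following hold almost surely.*

*(a) No routing node enters in an earlier stage than its parent.*

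*(b) Call a stage regular if, at its initial saddle and for every routing node $r$ that has not entered, $C_r$ annihilates no eigenvector of $A_r$ or $B_r$ with positive eigenvalue. A node $i$ entering in a regular stage has $Wu_i\not\equiv0$ there, and its parent, if any, entered strictly earlier. If such a stage starts with $WK_\perp=0$ and with some routing node yet to enter, then $WK_\perp=0$ throughout it.*

*(c) Consider a DLGN of any width, with $L\ge2$ and fixed positive path coefficients. In each stage, let the gates use learning rates drawn afresh from any density on $(0,\infty)^H$. Then (a) holds, and the conclusions of (b) hold in every stage.*

The learning rates in (c) may be arbitrarily close to $1$. The theorem allows the $L_2$ gate penalty under which [LL, §4.2] observed hierarchical emergence.

## 5 Scope and Broader Interpretation

[LL] proposes that a split is prominent in proportion to the share of the data it affects. Equation (1) gives a precise version: within an unlearned subtree, the coupling of a node is proportional to the *square root* of that share. The weak ordering comes from the data alone. Multiplicative gating makes the cross-layer entries of (2) positive, which is what yields strict ordering in Theorem 4.1(c).

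The results have limits. They concern population flow and vanishing perturbations in fixed dimension, and they exclude the nonsmooth ReLU. Theorem 3.3 gives the root a weight of order one, but does not give cosine similarity near one. Theorem 4.1 perturbs each saddle afresh, so it does not describe a single unperturbed run. It orders the nodes that enter and does not claim that all do.

## 6 Conclusion

The hierarchy-seeking lens is the off-diagonal part of an exact block decomposition of the Hessian. This decomposition orders the growth rates of the tree's levels for every smooth architecture. For the single-path DLGN, it yields root-first emergence from small random initialization. Following one unperturbed trajectory through all its saddles remains open.

## References

- E. Abbe, E. Boix-Adserà, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT, 2023.
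- Anonymous. Layers as lenses: a feature learning narrative for gated deep networks. Submission to ICLR 2027, 2026. [LL]
- Y. Arjevani, M. Field. Analytic characterization of the Hessian in shallow ReLU models: a tale of symmetry. arXiv:2008.01805, 2020.
- P. Banerjee, H. G. Ramaswamy, M. L. Yadav, C. Lakshminarayanan. Deep networks learn features from local discontinuities in the label function. ICLR, 2025.
- A. Bietti, J. Bruna, L. Pillaud-Vivien. On learning Gaussian multi-index models with gradient flow. arXiv:2310.19793, 2023.
- H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal. 22, 1976.
- K. Fukumizu, S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. Neural Networks 13, 2000.
- Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. ICLR, 2021.
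- D. Rawal, M. R. DeWeese. A theory of saddle escape in deep nonlinear networks. arXiv:2605.01288, 2026.
- D. Saad, S. A. Solla. On-line learning in soft committee machines. Phys. Rev. E 52, 1995.
- A. M. Saxe, J. L. McClelland, S. Ganguli. A mathematical theory of semantic development in deep neural networks. PNAS 116, 2019.
- Y. Zhang, A. Saxe, P. E. Latham. Saddle-to-saddle dynamics explains a simplicity bias across neural network architectures. ICLR, 2026.

## A Appendix

### A.1 Notation

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\xi\otimes e=\xi e^\top$. With $\psi(f)=\log(2\cosh(f/2))$,
$$\log(1+e^{-yF})=\psi(F)-\tfrac12yF .$$
Hence the $W$–$W$ part of $\mathcal M$ is
$$\mathbb E\big[\big(\tfrac y2\nabla^2F-\nabla^2(\psi\circ F)\big)\otimes xx^\top\big]-2\operatorname{diag}(\varrho)\otimes I.\tag{4}$$
Since $\mathcal L\ge0$, all flows exist for all positive time.

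We use two classical inequalities.

- *Chebyshev:* two nondecreasing functions of a real random variable have nonnegative covariance.
- *Brascamp–Lieb (1976):* for a probability density $e^{-V}$ on an interval with $V''>0$, we have $\operatorname{Var}f\le\mathbb E[f'^2/V'']$.

### A.2 Proofs for Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Write $x=x'+x''$ with $x''\in K_r$ and $x'\perp K_r$. Both $Wx$ and the event that $x$ reaches $r$ depend only on $x'$. Given $x'$, the vector $x''$ is uniform on a sphere, so it has mean zero and scalar second moment. If $x$ does not reach $r$, then $y$ also depends only on $x'$. It remains to compute the conditional moments of $yx''$ and $yx''x''^\top$ when $x$ reaches $r$. Expectations in this computation are conditional on $x'$.

Put $n=n_r$ and $t=v_r\cdot x$. For routing nodes $i$ in the subtree, put $x_i=u_i\cdot x$ and $\zeta_i=h_i\cdot x$. For leaves $j$ below $r$, put $b_j=(h_i\cdot u_j)_i\in\mathbb R^\nu$. Orthonormality of the Haar basis gives
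$$|b_j|^2=\nu/n,\qquad\sum_jb_j=0,\qquad\sum_jb_jb_j^\top=I .$$
The label at leaf $j$ is $y_j=\operatorname{sign}(t/\sqrt n-b_j\cdot\zeta)$.

The signs $\varepsilon_i$ of the $x_i$ are independent fair signs, independent of $\zeta$ and of all $|x_i|$. They determine the leaf $J$ that is reached. So $\mathbb P(J=j)=1/n$ and, for $i\ne i'$,
$$\mathbb E[\mathbf 1_{J=j}\varepsilon_i]=-s_{ij}/n,\qquad\mathbb E[\mathbf 1_{J=j}\varepsilon_i\varepsilon_{i'}]=s_{ij}s_{i'j}/n .$$

By rotation invariance, $\mathbb E[y_j|x_i|]$, $\mathbb E[y_jx_i^2]$ and $\mathbb E[y_j|x_ix_{i'}|]$ do not depend on the indices. For the same reason, with scalars independent of $i$ and $j$,
$$\mathbb E[y_j\zeta]=\alpha_1b_j,\qquad\mathbb E[y_j\zeta\zeta^\top]=\alpha_2I+\alpha_3b_jb_j^\top,\qquad\mathbb E[y_j|x_i|\zeta]=-\alpha_4b_j/|b_j| .$$
Rotating $b_j$ onto a coordinate axis gives $\alpha_4=\mathbb E[|x_r\zeta_r|\mathbf 1\{\sqrt\nu|\zeta_r|>|t|\}]$.

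Now sum over $j$, using $s_{ij}=\sqrt{n_i}\,(b_j)_i$. We obtain $\mathbb E[yx'']=0$. The matrices $(\mathbb E[yx_ix_{i'}])$ and $\mathbb E[y\zeta\zeta^\top]$ are scalar, and
$$\mathbb E[yx_i\zeta_{i'}]=\mathbf 1_{i=i'}\sqrt{n_i/n}\;\alpha_4/\sqrt\nu .$$

The vanishing first moments prove (a). They also show that $\mathcal M$ has no entries between $\mathbb R^H\otimes K_r$ and the remaining parameters. Substituting the second moments in (4), with $n_i/n=2^{-k}$, gives (1) and (2).

Let $g\in K_\perp$ be a unit vector with $Wg=0$. Reflection along $g$ shows that $\mathcal M$ preserves $\mathbb R^H\otimes g$. Exchanging the magnitudes of $g\cdot x$ and $x_r$, while keeping their signs, preserves $Wx$, $y$ and the law of $x$. So $\mathcal M$ acts there as $A_r$. This proves (b).

For (c), let $f(\theta)$ be the top eigenvalue of (1) with $\theta$ in place of $2^{-k/2}$. It is convex. It is even, by conjugation with $\operatorname{diag}(I,-I)$. Hence it is nondecreasing on $[0,\infty)$.

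If $f(\theta)=f(\theta')$ with $0\le\theta<\theta'$, convexity forces $f(\theta')=f(0)$. At $\theta=0$ there is a top eigenvector of the form $(\xi,0)$ or $(0,\xi)$. Its Rayleigh quotient does not depend on $\theta$, so it is also a top eigenvector at $\theta'$. This gives $C_r\xi=0$. ∎

*Proof of Corollary 3.2.* For $k\ne\ell$ we have $\partial_k\partial_\ell F>0$ everywhere. If $W$ is blind to $i$, the entry equals $n_i^{-1/2}(C_i)_{k\ell}>0$.

If $Wu_j=0$, average (4) over the reflection along $u_j$. The label-free term cancels, and so does the contribution of inputs that do not reach $j$. What remains is
$$\tfrac12\mathbb E[\mathbf 1\{x\text{ reaches }j\}\,|u_i\cdot x||u_j\cdot x|\,\partial_k\partial_\ell F]>0.\qquad∎$$

### A.3 The spectrum on the plateau

**Proposition A.1.** *Under the hypotheses of Theorem 3.3, $\bar W(t)\to W^*=c\,\mathbf 1\otimes v$ with $c>0$. At $W^*$, the matrix $C_0$ is nonsingular and $\lambda_0>0$. If $a\le\min\{1,2^{2-D/2}\}$, the top eigenspace of $\mathcal M$ lies in the root block.*

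*Proof.* Rescale the weights and time so that $\beta=1$. Put $n=2^{D-1}$, $\nu=n-1$, $b=n/\nu$ and $N=d-1$. Then $N\ge\max\{15,2\nu+1\}$. In this proof $t$ denotes $v\cdot x$.

**Step 0: one-dimensional formulas.** A coordinate of a uniform unit vector $\omega\in\mathbb R^N$ has density $c_N(1-s^2)^{(N-3)/2}$. The constants $c_N$ increase and satisfy $c_Nc_{N+1}=(N-1)/(2\pi)$. Therefore
$$N-2\le2\pi c_N^2\le N-1 .$$
Define
$$P=(1-t^2)^{N/2},\qquad S=-\frac{P'}P=\frac{Nt}{1-t^2},\qquad R=(1-bt^2)_+,$$
$$\tau=\frac t{\sqrt{\nu(1-t^2)}},\qquad z=2c_N\tau,\qquad w=\sqrt{N\nu}\,\tau,\qquad Q=\frac{2Nc_N}{(N-1)\sqrt\nu}R^{(N-1)/2}.$$
The density of $t$ is proportional to $P/(1-t^2)$. Also $(1-\tau^2)_+=R/(1-t^2)$ and $S=N\sqrt\nu\,\tau\sqrt{1+\nu\tau^2}$.

Let $m=\mathbb E[y\mid t]$. Let $m_A$, $m_B$ and $\kappa$ be $N/(1-t^2)$ times the conditional means, given $t$, of $yx_0^2$, $y\zeta_0^2$ and $yx_0\zeta_0$. In A.2, each $y_j$ has the form $\operatorname{sign}(\tau-\omega_1)$. Integrating, and using $\mathbb E|\omega_1\omega_2|=2/(\pi N)$, gives
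$$m=2c_N\!\int_0^\tau(1-s^2)_+^{\frac{N-3}2}ds,\qquad m_A=\frac{2Nc_N}{N-1}\int_0^\tau(1-s^2)_+^{\frac{N-1}2}ds,$$
$$\kappa=\kappa_0(1-\tau^2)_+^{N/2},\qquad\kappa_0=\frac2{\pi\sqrt\nu}.$$
Differentiation verifies $m_A-m=\frac{2c_N}{N-1}\tau(1-\tau^2)_+^{(N-1)/2}$. Taking the trace over $v^\perp$ gives $\nu m_B+(N-\nu)m_A=Nm$. Consequently
$$(m_A-m)P=\frac{tQ}N,\qquad(m_A-m_B)P=\frac{tQ}\nu,\qquad(m_AP)'+mSP=Q.\tag{5}$$
For $0\le\tau\le1$, Bernoulli's inequality gives
$$z-\tfrac\pi{12}z^3\le m\le z.\tag{6}$$

**Step 1: the plateau.** By Theorem 3.1(a), reflections in $K_\perp$ and permutations of the layers, the line $\{c\,\mathbf 1\otimes v\}$ is invariant. On it put
$$\sigma=\phi(ct),\qquad G=\sigma^L(1-\sigma),\qquad q=\tanh(a\sigma^L/2).$$
The derivative of the loss in $c$ is a positive multiple of $\int(q-m)GSP\,dt$. This is negative at $c=0$.

As $c\to\infty$, substitute $s=ct$. By dominated convergence, $c^2$ times the integral tends to $N\int_{\mathbb R}s\,qG\,ds$. This is positive, since $qG$ is larger at $s>0$ than at $-s$. So the flow converges to the first positive zero $c$ of the derivative, where the second derivative along the line is nonnegative. Fix this $c$.

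Let $\mathbb E_j$ denote expectation for the density proportional to $\sigma^j(1-\sigma)P$. The function $\chi=S/\sigma$ is increasing, because $s(1+e^{-s})$ is. Stationarity reads
$$\mathbb E_{L+1}[(q-m)\chi]=0.\tag{7}$$

**Step 2: splitting and turning.** By permutation symmetry, $\mathcal M$ preserves $\mathbf 1^\perp\otimes\mathbb R^d$ and $\mathbf 1\otimes\mathbb R^d$.

For a unit vector $\xi\perp\mathbf 1$, we have $\nabla F\cdot\xi=0$ and $\nabla^2F\,\xi=-a\sigma G\xi$. So the quadratic form of $\mathcal M$ at $\xi\otimes e$ is $\frac a2\mathbb E[(q-y)\sigma G(e\cdot x)^2]$. Up to one common positive factor, its values at $e=v$ and at $e=(u_0-h_0)/\sqrt2$ are
$$\Omega_v=\mathbb E_{L+1}[(q-m)w^2]\qquad\text{and}\qquad\mathbb E_{L+1}\big[q-\tfrac{m_A+m_B}2+\kappa\big].$$
The function $m-\frac{m_A+m_B}2=(\frac N{2\nu}-1)(m_A-m)$ is odd and is nonnegative for $t>0$. The weight $\sigma G$ is larger at $t>0$ than at $-t$. So the second value is at least
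$$\Omega=\mathbb E_{L+1}[q-m+\kappa].$$
In particular, $\Omega>0$ implies $\lambda_0>0$.

For a unit vector $e\perp v$, the form at $\mathbf 1\otimes e$ can be computed by rotating all gates along a great circle, because $W^*$ is critical. The label-free part of the loss is constant on this circle. The result is a positive multiple of $\mathbb E[y(G'(e\cdot x)^2-Gt)]$, where $G'=dG/dt$. By (5) and integration by parts, its matrix on $(u_0,h_0)$ is a positive multiple of
$$\begin{pmatrix}-\int GQ&\gamma\\ \gamma&-\int GQ-\frac1\nu\int tQG'\end{pmatrix},\qquad\gamma=\kappa_0\!\int R^{N/2}G'=\kappa_0Nb\!\int tR^{N/2-1}G.\tag{8}$$
We have $\gamma>0$, since $G(t)/G(-t)=e^{(L-1)ct}$. So $C_0$ has a positive eigenvalue on $\mathbf 1$. By (2), it is a negative scalar on $\mathbf 1^\perp$. Hence it is nonsingular.

**Step 3: $\Omega>0$ if $a\le1$ and $\sqrt\nu\,\bar q\le1.79$, where $\bar q=\tanh(a/2)$.** This case includes all $D\le5$ with $a\le1$.

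Define $t_0>0$ by $m(t_0)=\bar q$. Since $\bar q<0.463<\frac12-\frac\pi{96}$, (6) gives $z\le\frac12$ on $[0,t_0]$. Put $r=\tau/\tau(t_0)$. The bounds on $c_N$, together with $N\ge15$, give the following on $[0,t_0]$:
$$0.69w\le\sqrt\nu\,m\le0.8w,\qquad\nu\tau^2\le\tfrac N2\tau^2\le0.227r^2,\qquad\sqrt\nu\,\kappa\ge0.636-0.145r^2.\tag{9}$$
It follows that $w(t_0)\le2.6$ and $\chi/\chi(t_0)\ge S/S(t_0)\ge0.9r$.

By (7),
$$\Omega=\mathbb E_{L+1}\big[(q-m)(1-\chi/\chi(t_0))+\kappa\big].$$
For $t\le0$ both factors of the product are positive, and for $t\ge t_0$ both are nonpositive. On $(0,t_0)$, $\sqrt\nu$ times the integrand is at least
$$0.636-0.145r^2-2.08r(1-0.9r)=1.727r^2-2.08r+0.636 .$$
This quadratic has negative discriminant, so $\Omega>0$.

**Step 4: $\Omega>\Omega_v$ if $a\le\min\{1,2^{2-D/2}\}$.** Here $\sqrt\nu\,\bar q\le\sqrt2$, so Step 3 applies. We must show that
$$\int[(q-m)(1-w^2)+\kappa]\,\sigma GP\,dt>0 .$$

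For $t\ge0$ the bracket is nonnegative, and it is positive near $0$:

- If $w\le1$, then $\sqrt\nu\,m(1-w^2)\le0.8w(1-w^2)<0.31<1/\pi\le\sqrt\nu\,\kappa$.
- If $w>1$ and $t\ge t_0$, then $q-m\le0$.
- If $w>1$ and $t<t_0$, then (9) gives $\sqrt\nu(q-m)(w^2-1)\le(\sqrt2-0.69w)(w^2-1)<0.49<\sqrt\nu\,\kappa$.

For $t<0$, split the bracket into $q(1-w^2)$ and $|m|(1-w^2)+\kappa$. Since $(tP)'=(1-w^2)P$ and $m'P=2c_N\nu^{-1/2}R^{(N-3)/2}$,
$$\int_0^1(1-w^2)P=0,\qquad\int_0^1[m(1-w^2)+\kappa]P=\frac1{\pi\sqrt\nu}\Big(\frac1{\sqrt b\,c_{N+3}}-\frac1{b\,c_{N+1}}\Big)\ge0 .$$
The last inequality holds because $c_{N+3}/c_{N+1}=1+1/N$ and $b\ge1+2/(N-1)\ge(1+1/N)^2$.

Each of these two integrands changes sign once, from positive to negative. Its integral therefore stays nonnegative against any decreasing positive weight. On $t<0$, both $\sigma G$ and $q\sigma G$ decrease with $|t|$. So the region $t<0$ contributes a nonnegative amount, and $\Omega>\Omega_v$.

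Thus $\lambda_0$ exceeds the rate on $\mathbf 1^\perp\otimes v$. It exceeds the rate on $\mathbf 1\otimes v$, which is nonpositive by Step 1. It exceeds the rates on all other blocks and on $K_\perp$ by Theorem 3.1(c). This proves the last claim of the proposition.

**Step 5: $\lambda_0>0$ if $D\ge6$.** Now $n\ge32$ and $N\ge63$. Suppose that $\lambda_0\le0$. We will deduce $\Omega>0$, a contradiction.

Put $\mu_j=\mathbb E_jS$ and $\rho_j=\mathbb E_j\sigma$. Integration by parts gives
$$\mu_j=cj-c(j+1)\rho_j.\tag{10}$$
Under $\mathbb E_j$, the conditional mean of $\sigma$ given $|t|$ is
$$\tfrac12+\tfrac12\tanh(ct/2)\tanh((j-1)ct/2).\tag{11}$$
Hence $\rho_j\ge\frac12$. By Chebyshev, $\rho_j$ increases with $j$. For $j\ge2$ we have $\mu_j>0$, since the density is larger at $t>0$ than at $-t$.

*(i) We show $\mu_L\le\frac43\sqrt N$.* Let $\mathbb E'$ have density $e^{-V}\propto GQ$. Put $U=t\sqrt{(N-1)b/R}$ and $Y=\mathbb E'U^2$. Integration by parts gives $\int tQG'=(Y-1)\int GQ$. The matrix (8) is negative semidefinite, so its determinant is nonnegative. With $2\pi c_N^2\le N-1$, this yields
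$$\frac{2b}\pi(\mathbb E'U)^2\le1+\frac{Y-1}\nu.\tag{12}$$

Since $G$ is log-concave, $V''\ge(N-1)b/R^2$. Also $U'^2=(N-1)b/R^3$. By Brascamp–Lieb,
$$\operatorname{Var}U\le\mathbb E'[1/R]=1+Y/(N-1).$$
Dividing (12) by $b$, we get $\frac2\pi(\frac{61}{62}Y-1)\le1+(Y-2)/n$. This forces $Y<2.7$.

Let $\theta=\int R^{N/2}G'\big/\int R^{N/2}G$. The ratio $R^{N/2}/P$ decreases in $|t|$, while (11) increases. Since $G'/G=cL-c(L+1)\sigma$, Chebyshev gives $\mu_L\le\theta$. Moreover $\theta=Nb\,\mathbb E'[t/\sqrt R]/\mathbb E'\sqrt R$. By Jensen's inequality and (12),
$$\theta^2\le\frac{N^2}{N-1}\,b(\mathbb E'U)^2\,\mathbb E'[1/R]\le N\cdot\frac{63}{62}\cdot\frac\pi2\Big(1+\frac{1.7}{31}\Big)\Big(1+\frac{2.7}{62}\Big)<\frac{16}9N .$$

*(ii) We show $\mu_{2L}\le2.704\sqrt N$.* Work under $\mathbb E_j$ with $j\ge L$. Put
$$X=c(j+1)\sigma,\qquad I=\mathbb E_jX',\qquad J=\mathbb E_jS',\qquad C=\operatorname{Cov}(S,X)>0 .$$
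Integration by parts gives $\mathbb E_jf'=\operatorname{Cov}(f,S+X)$. So $\operatorname{Var}X=I-C$ and $\operatorname{Var}S=J-C$. Cauchy–Schwarz gives $C^2\le(I-C)(J-C)$, that is, $1/C\ge1/I+1/J$.

By Jensen's inequality and (10), $I\le c\rho_j(\mu_j+c)$. Also $\mu_{j+1}-\mu_j=C/(c(j+1)\rho_j)$. Therefore
$$\frac1{(j+1)(\mu_{j+1}-\mu_j)}\ge\frac1{\mu_j+c}+\frac c{2J}.\tag{13}$$

Suppose $\mu_j\le B$, where $B\ge\frac43\sqrt N$. From $S'\le N+3S^2/N$ we get $J\le N+3(B^2+J)/N$, so $J\le\frac23B^2$. The right side of (13) is then at least
$$\frac1{B+c}+\frac{3c}{4B^2}\ge\frac{\sqrt3-3/4}B\ge\frac1{1.02B}.$$
Thus $\mu_{j+1}\le B(1+1.02/(j+1))$. Iterating from $j=L$ to $2L-1$ gives $\mu_{2L}\le2^{1.02}\cdot\frac43\sqrt N\le2.704\sqrt N$.

*(iii) We show $\Omega>0$.* Put $\Xi=\mathbb E_{L+1}\sqrt{mz}>0$. Both $\chi$ and $\sigma^L/q$ are increasing. Chebyshev, for the density proportional to $q\sigma GP$, gives
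$$\mathbb E_{L+1}[q\chi]\le(\mu_{2L}/\rho_{2L})\,\mathbb E_{L+1}q .$$
Now use (7), the bound $\rho_{2L}\ge\mathbb E_{L+1}\sigma$, Cauchy–Schwarz, and $|S|\ge\sqrt{\pi N\nu/2}\,|z|$. They give
$$\mathbb E_{L+1}q\ge\frac{\mathbb E_{L+1}[\sigma]\;\mathbb E_{L+1}[mS/\sigma]}{\mu_{2L}}\ge\frac{(\mathbb E_{L+1}\sqrt{mS})^2}{\mu_{2L}}\ge0.463\sqrt\nu\,\Xi^2.\tag{14}$$

We need two pointwise bounds, and by symmetry may take $t\ge0$. First, for $\tau<1$,
$$\frac{dz}{dm}\ge1+\frac{N-3}2\tau^2\ge1+\frac34m^2 .$$
So $z\ge m+m^3/4$ for all $t\ge0$. By Cauchy–Schwarz,
$$\sqrt{1+0.42^2}\,\sqrt{mz}\ge m+0.21m^2 .$$

Second, $\kappa_0-\kappa\le\kappa_0\min\{1,0.812z^2\}$. By (6), $m>\frac34$ at $z=\frac{10}9$. Concavity of $m$ in $z$ then gives $m\ge\min\{\frac34,0.675z\}$. Hence $\kappa_0-\kappa\le1.8\kappa_0m^2\le0.21m^2$.

Combining the two bounds,
$$\mathbb E_{L+1}[m-\kappa]\le\sqrt{1.1764}\;\Xi-\kappa_0\le\frac{1.1764\,\Xi^2}{4\kappa_0}\le0.462\sqrt\nu\,\Xi^2 .$$
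Together with (14), this gives $\Omega>0$. Steps 3 and 5 cover all cases of $\lambda_0>0$. ∎

### A.4 Proof for Theorem 3.3

The next lemma is an invariant-cone argument. It allows $\mathcal M$ to be singular.

**Lemma A.2.** *Let a gradient flow trajectory $\bar\Theta(t)$ converge to $\Theta^*$, where $\Lambda=\lambda_{\max}(\mathcal M)>0$. Consider finitely many subspaces $K$, each of which is either the whole space or has a flow-invariant orthogonal complement containing $\bar\Theta$. Let $\lambda_K$ and $P_K$ be the top eigenvalue and eigenprojection of $\mathcal M|_K$. Fix $\alpha\in(0,1]$.*

*Start $\Theta$ at $\bar\Theta(0)+\epsilon Z$. Let $\xi_K$ be the projection of $\Delta=\Theta-\bar\Theta$ onto $K$, and let $T$ be the first time at which $|\Delta|=\delta$. For small $\delta$ and almost every $Z$, there is a time $t_2$ such that, as $\epsilon\to0$, we have $T\sim\Lambda^{-1}\log(1/\epsilon)$ and, uniformly on $[t_2,T]$,*
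$$|\xi_K-P_K\xi_K|\le\alpha|P_K\xi_K|,\qquad|\xi_K(t)|=\epsilon^{1+o(1)}e^{\lambda_Kt}.$$

*Proof.* We may assume that the whole space is in the family. For a proper subspace $K$, the $K$-component of the gradient vanishes on $K^\perp$. So in every case the mean value formula gives, near $\Theta^*$,
$$\dot\xi=(\mathcal M|_K+E)\xi,\qquad\|E\|\le C(|\Delta|+|\bar\Theta-\Theta^*|),$$
where $\xi=\xi_K$. Write $\xi_1=P_K\xi$ and $\xi_2=\xi-\xi_1$. Let $g>0$ be a lower bound for the gaps below the top eigenvalues. If $\mathcal M|_K$ is scalar, the cone condition for $K$ is vacuous.

On the boundary $|\xi_2|=\alpha|\xi_1|$ of the cone,
$$\frac d{dt}\log\frac{|\xi_2|}{|\xi_1|}\le-g+\frac{4\|E\|}\alpha .$$
Inside the cone,
$$\Big|\frac d{dt}\log|\xi_1|-\lambda_K\Big|\le2\|E\|.\tag{15}$$
Choose $\delta$ and $t_1$ so that $\|E\|<\min\{g\alpha,\Lambda\}/4$ whenever $t\ge t_1$ and $|\Delta|\le\delta$. The open cones are then forward invariant.

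The derivative $\partial_\epsilon\xi|_{\epsilon=0}$ solves a linear equation of the same form, with $E(t)\to0$. Its initial value is the projection of $Z$ onto $K$. The solutions with $\limsup t^{-1}\log|\xi|<\lambda_K$ form a linear subspace. This subspace is proper, since by (15) a solution in the cone at time $t_1$ has exponent $\lambda_K$.

A solution that stays outside the open cone after $t_1$ has exponent at most $\lambda_K-g\alpha^2/(1+\alpha^2)$, so it lies in that subspace. For almost every $Z$, all the linearized solutions are therefore in their open cones at some time $t_2\ge t_1$. For small $\epsilon$, the same holds for each $\xi_K(t_2)$, whose norm is of order $\epsilon$.

On $[t_2,T]$, the top component of $\Delta$ grows at rate at least $\Lambda/2$. So $T=O(\log(1/\epsilon))$ and $\int_{t_2}^T|\Delta|=O(\delta)$. Since $\bar\Theta\to\Theta^*$, it follows that $\int_{t_2}^T\|E\|=o(\log(1/\epsilon))$. Integrating (15) gives the growth formula. Applying that formula to the whole space gives $T$. ∎

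*Proof of Theorem 3.3.* Part (a) follows from Proposition A.1 and Theorem 3.1(c).

Apply Lemma A.2 to the whole space, to $\mathbb R^L\otimes K_\perp$, and to each $\mathbb R^L\otimes K_i$. The complements are invariant by reflection symmetry and Theorem 3.1(a).

By the strict ordering, the top eigenspace on $\mathbb R^L\otimes K_i$ lies in the block of $i$. Since $C_0$ is nonsingular, (1) has no eigenvector of the form $(0,\xi)$. So there is $c_1>0$ with $|Xu_i|\ge c_1|X|$ for all $X$ in that eigenspace and all $i$.

Take $\alpha\le c_1/2$. Inside the cone, $|Wu_i|$ is then comparable to the norm of the whole $K_i$-component of $W$. This proves (b).

In case (c), the top eigenspace of $\mathcal M$ lies in the root block. The cone condition for the whole space gives $|W(T)u_0|\ge c_1\delta/4$. The other routing and irrelevant components are $O(\epsilon)$ before $t_2$, and afterwards have rates strictly below $\Lambda$. They therefore vanish uniformly on $[0,T]$. ∎

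### A.5 Proof for Theorem 4.1

Li et al. (2021) prove the existence of the following limit when the top eigenvalue is simple. Symmetry forces us to allow multiplicity.

**Lemma A.3.** *Let $P$ be the top eigenprojection of $\mathcal M$ at $\Theta^*$. The limit (3) exists and depends only on $PZ$. As $t\to-\infty$,*
$$\Gamma(t)=\Theta^*+e^{\Lambda t}PZ+O(e^{2\Lambda t}).$$

*Proof.* Write $-\nabla\mathcal L(\Theta^*+X)=\mathcal MX+g(X)$. Near zero, $|g(X)-g(X')|\le C\max(|X|,|X'|)|X-X'|$. Write the trajectory in (3) as $\Theta^*+e^{\Lambda t}Y_\epsilon(t)$, and put $t_\epsilon=\Lambda^{-1}\log\epsilon$. Then
$$Y_\epsilon(t)=e^{(\mathcal M-\Lambda)(t-t_\epsilon)}Z+\int_{t_\epsilon}^te^{(\mathcal M-\Lambda)(t-s)}e^{-\Lambda s}g(e^{\Lambda s}Y_\epsilon(s))\,ds .$$
The matrix exponentials have norm at most one. Fix $B>|Z|$, and restrict to $t\le t_*$ with $t_*$ sufficiently negative. On functions bounded by $2B$, the integral term is then smaller than $B$ and is $\frac12$-Lipschitz in the supremum norm. Hence $|Y_\epsilon|\le2B$.

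The limiting equation, with first term $PZ$ and lower limit $-\infty$, has a unique solution $Y$ bounded by $2B$. It satisfies $Y=PZ+O(e^{\Lambda t})$. Put $e(t)=\limsup_{\epsilon\to0}|Y_\epsilon(t)-Y(t)|$. Subtracting the two equations and applying the reverse Fatou lemma gives $\sup e\le\frac12\sup e$. So $e=0$. Continuous dependence on initial conditions extends the convergence to all $t$. ∎

*Proof of Theorem 4.1.* (a) No node enters in stage $0$, by Theorem 3.1(a). Suppose inductively that the set of entered nodes is closed under taking parents. Then the current saddle is blind to every routing node $r$ that has not entered.

- If $\lambda(r)<\Lambda$, Theorem 3.1(c) shows that $PZ$ has no component in $\mathbb R^H\otimes K_r$. Replacing $Z$ by $PZ$ in (3) shows that the whole stage is blind to $r$.
- If $\lambda(r)=\Lambda$, then $PZ$ almost surely has a nonzero component in the block of $r$. By Lemma A.3, $r$ enters.

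So $r$ enters exactly when $\lambda(r)=\Lambda$, and otherwise none of its descendants enters. This completes the induction.

(b) Let $r$ be a node that has not yet entered, with $\lambda(r)=\Lambda>0$. In a regular stage, Theorem 3.1(c) shows that its children have smaller rates, so they do not enter. No top eigenvector in the block of $r$ has the form $(0,\xi)$, so $Wu_r\not\equiv0$.

If $WK_\perp=0$, the top rate on $\mathbb R^H\otimes K_\perp$ is $\lambda_{\max}(A_r)$ for any $r$ that has not entered. If this equalled $\Lambda$, Theorem 3.1(c) would contradict regularity. So $PZ$ has no irrelevant component, and $WK_\perp=0$ is preserved.

(c) Let $\eta$ be the diagonal matrix of learning rates. In the variable $\eta^{-1/2}W$, the dynamics is the gradient flow of another network. Its matrices are $\eta^{1/2}A_r\eta^{1/2}$, $\eta^{1/2}B_r\eta^{1/2}$ and $\eta^{1/2}C_r\eta^{1/2}$. Condition on the past, so that $A_r,B_r,C_r$ are fixed. Regularity can fail only if, for $X=A_r$ or $X=B_r$,
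$$\eta X\xi=\lambda\xi\quad\text{and}\quad C_r\xi=0\qquad\text{for some }\lambda>0,\ |\xi|=1 .$$

Let $\mathcal I$ be the support of $\xi$. For $k\in\mathcal I$, we have $(X\xi)_k\ne0$ and $\eta_k=\lambda\xi_k/(X\xi)_k$. By (2), the entries of $C_r$ between gates in different layers are positive. So $C_r$ has no zero column, and the unit vectors of $\ker C_r$ with support $\mathcal I$ form a manifold of dimension at most $|\mathcal I|-2$, possibly empty.

It follows that $(\eta_k)_{k\in\mathcal I}$ lies in a smooth image of a manifold of dimension at most $|\mathcal I|-1$. This is a null set. There are finitely many choices of $r$, $X$ and $\mathcal I$, and countably many stages. So every stage is almost surely regular. ∎
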